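# Implicit Factor Rotation in Generalized Co-sparse Factor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized co-sparse factor regression extracts latent factors one at a time, by fitting a penalized unit-rank model to outcomes of mixed types. Its theory requires distinct singular values and leaves sparsity to the penalty. It is shown that, with the penalty removed and the singular values tied, the unit-rank likelihood finds the sparse factors by itself. For Gaussian predictors, this likelihood is exactly a row-weighted rotation criterion. The criterion is strictly convex in the squared loadings for binary outcomes and for Gaussian outcomes with estimated variances, and it is linear for Poisson outcomes. Suppose that the loadings are Gaussian scale mixtures, with arbitrary dependence among the scales. Then, for binary and Gaussian outcomes of any signal strength, every local maximizer at every step is a true factor, provided only that the factors are identifiable. For bounded parameters, the estimation error is $O_p(n^{-1/2}+q^{-1/2})$ with $n$ observations and $q$ outcomes. The main tool is a maximum principle for convex functions of a Gaussian projection, which holds conditionally on the norm of the Gaussian vector.

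## 1. Introduction

Studies of health and behavior often record many binary, continuous and count outcomes on each subject. Reduced-rank models link these outcomes to the predictors through a few latent factors (Yee and Hastie, 2003; Luo et al., 2018). The factors are easiest to interpret when each of them affects only some of the outcomes. Mishra et al. (2021) proposed generalized co-sparse factor regression (GOFAR) for this purpose. Its sequential version, GOFAR(S), repeatedly solves a penalized unit-rank problem called G-CURE.

The theory of such procedures identifies factors with singular vectors, and therefore assumes distinct singular values (Mishra et al., 2017, 2021; Chen et al., 2020). This excludes factors of equal strength. The rank-$r$ likelihood cannot separate them, since it is invariant under rotation. However, a unit-rank model fitted to a rank-$r$ truth is misspecified, and its likelihood need not be indifferent among directions. We ask which direction it prefers.

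Ties are usually resolved by a separate rotation step (Kaiser, 1958). Contrasts that are convex in the squared loadings recover a structure with one nonzero loading per row (Jennrich, 2004), and Belkin et al. (2018) showed that this convexity excludes spurious maxima of orthogonally decomposable functions. For overlapping loadings, Sun et al. (2017) analyzed a smoothed $\ell_1$ criterion with i.i.d. Bernoulli–Gaussian entries. Rohe and Zeng (2023) and Bing et al. (2023) proved that varimax and its deflated version recover independent leptokurtic columns, without Kaiser's row normalization. Hyvärinen and Hurri (2004) allowed dependent variances in a cumulant method. Cui et al. (2026) showed that classical criteria are biased at a fixed sparse loading matrix, and proposed a remedy. In all of this work the analyst supplies the criterion. The closest observation to ours that we know is empirical: Reckase (1979) found that a one-factor logistic item response model can lock onto one of several equally strong factors.

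We show that the unit-rank likelihood supplies a rotation criterion of its own, and that this criterion has no spurious local maxima. The result needs no singular value gap, no independence between columns of loadings, and no restriction on the sparsity level. For binary outcomes it needs no moment condition on the loadings either. The difficulty is that the likelihood weights each row of loadings by a nonlinear function of its norm. The usual convexity argument for Gaussian mixtures (see Eskenazis et al., 2018) does not allow such weights, and we replace it by a maximum principle.

Section 2 sets up the model. Section 3 describes the procedure and computes its implicit criterion. Section 4 gives the main results, and Section 5 discusses their limits. The proofs are in the Supplementary Material.

## 2. Generalized Co-Sparse Factor Regression with Tied Factors

We observe $n$ independent copies of $(x,y_1,\ldots,y_q)$, where $x\sim N_p(0,\Sigma)$ and $\Sigma$ is positive definite. Given $x$, the outcome $y_k$ is Bernoulli, Poisson, or Gaussian with unknown variance $\phi_k$. Its natural parameter is

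$$\theta_k=\beta_k+x^{\rm T}U^*a_k,\qquad U^*=[u_1^*,\ldots,u_r^*],\qquad U^{*\rm T}\Sigma U^*=I_r .$$

The coefficient matrix is $C^*=U^*A^{\rm T}$, where the loading matrix $A$ has rows $a_k^{\rm T}$. We set $\phi_k=1$ for the discrete outcomes. Only the marginal law of each $y_k$ given $x$ is used, so the outcomes may be conditionally dependent.

Unpenalized fitting is equivariant under linear changes of $x$. We therefore take $\Sigma=I_p$ and $u_i^*=e_i$, and pad $a_k$ with zeros to length $p$. In the original coordinates, norms and orthogonality refer to $\Sigma$.

As an example, let the entries of $A$ be independent, each being standard normal with a fixed probability in $(0,1)$ and zero otherwise. Then $A^{\rm T}A/q$ tends to a multiple of $I_r$. Its diagonal and off-diagonal entries fluctuate on the same scale $q^{-1/2}$. Hence even the exact singular vectors of $C^*$ do not approach the factors $u_i^*$.

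## 3. Unit-Rank Estimation without a Penalty

### 3.1 Sequential Approach

For a subspace $W\subset\mathbb R^p$, maximize the average log-likelihood of $y_k$ over the intercept, the variance if there is one, and a slope vector in $W$. Let $\hat\gamma_k(W)$ be the gain of this maximum over the model with zero slope. Define $\gamma_k(W)$ in the same way from the expected log-likelihood, and put

$$\hat J(W)=\frac1q\sum_{k=1}^q\hat\gamma_k(W).$$

G-CURE with zero penalty maximizes $\hat J(\mathbb Ru)$ over $u$.

**Algorithm 1** (Unpenalized sequential extraction).

1. Set $\hat W_0=\{0\}$.
2. For $j=1,\ldots,r$, let $\hat u_j$ be any local maximizer of $\hat J(\hat W_{j-1}+\mathbb Ru)$ over unit vectors $u\perp\hat W_{j-1}$. Set $\hat W_j=\hat W_{j-1}+\mathbb R\hat u_j$.
3. Return $\hat u_1,\ldots,\hat u_r$ and the slopes $\hat a_k$ from the regression of $y_k$ on these factors.

The first step is that of GOFAR(S) with zero penalty. The later steps run G-CURE with the extracted factors among the control variables. GOFAR(S) puts them in the offset instead, and Proposition 4.3 treats that choice. The spaces $\hat W_j$ do not depend on the inner product. Normalizing with the sample Gram matrix in place of $\Sigma$ changes $\hat u_j$ by $O_p(n^{-1/2})$.

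### 3.2 The Implicit Rotation Criterion

Consider one outcome and drop the index $k$. We call an exponential family *regular* here if its dispersion is fixed at one and its cumulant function $b$ is smooth on $\mathbb R$, with $b''>0$ and each derivative bounded by some $Ce^{C|\theta|}$. Its variance function is $V=b''\circ(b')^{-1}$. The Bernoulli and Poisson families are regular. Let $P_W$ denote the projection onto $W$.

**Theorem 3.1.** *For a Gaussian outcome with estimated variance, or an outcome from a regular family,*

$$\gamma(W)=H\big(\|P_Wa\|^2,\|a\|^2\big).\tag{1}$$

*The function $H(T,R)$ depends only on the family, $\beta$ and $\phi$. It is smooth on $0\le T\le R$, with $H(0,R)=0$ and $H_T>0$. Moreover:*

*(i) For a Gaussian outcome, $H=-\frac12\log\{1-T/(\phi+R)\}$, so $H_{TT}>0$.*

*(ii) For a regular family and $T>0$, $H_{TT}$ is positive if $V$ is strictly concave, zero if $V$ is affine, and negative if $V$ is strictly convex.*

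*In particular, $H_{TT}>0$ for a Bernoulli outcome, and $H=\mathbb E(y)\,T/2$ for a Poisson outcome.*

The link with rotation is easiest to see for weak signals. With $\mu=\mathbb Ey$ and $t=\operatorname{Cov}(u^{\rm T}x,y)^2$, a regular family has

$$\gamma(\mathbb Ru)=\frac{t}{2V(\mu)}-\frac{V''(\mu)}{8V(\mu)^2}\,t^2+O(t^3).\tag{2}$$

Summed over outcomes, the first term is a principal component criterion and the second is a quartimax criterion. For a binary outcome, $\|\operatorname{Cov}(x,y)\|$ stays bounded as $\|a\|$ grows, so the likelihood also performs a form of Kaiser normalization.

Theorem 3.1 also shows that a unit-rank fit need not estimate the leading singular vector. With Poisson outcomes it targets the leading eigenvector of $\sum_k\mathbb E(y_k)a_ka_k^{\rm T}$, not that of $\sum_ka_ka_k^{\rm T}$. The consistency theorem of Mishra et al. (2021) assumes a uniform lower bound on $b''$, which the Poisson family lacks. Its conclusion does not extend to that family.

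### 3.3 A Toy Example

Take two Gaussian outcomes with $a_1=e_1$, $a_2=e_2$ and unit variances, and let $u=(\sqrt w,\sqrt{1-w})$. If the variances are held at their true values, the average gain is $1/4$ for every $w$. If they are estimated, as in G-CURE, the average gain is

$$-\tfrac14\log\{(1-w/2)(1+w)/2\}.$$

This is strictly convex in $w$, and its maxima are the two true factors.

## 4. Theoretical Properties

We treat the outcome parameters as i.i.d. over $k$ and independent of the predictors. Write $J(W)=\mathbb E\gamma(W)$, where the expectation is over these parameters.

**A1.** Each outcome has a random vector $\xi$ that lists its type, $\beta$, $\phi$, a number $\rho>0$, and scales $s\in[0,\infty)^r$. Given $\xi$,

$$g\sim N_r(0,\operatorname{diag}(s)),\qquad a=\rho\,\psi(\|g\|^2)\,g,$$

where $\psi$ is a fixed smooth positive function on $(0,\infty)$, and $a=0$ if $g=0$. Also, $P(s_i>0)>0$ for each $i$, and $J(\mathbb R^p)<\infty$.

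**A2.** For each $i\ne j$, there is positive probability that the outcome is Bernoulli or Gaussian and $s_i\neq s_j$.

The joint law of $\xi$ is otherwise arbitrary. The finiteness condition always holds for binary outcomes, whose gain is at most $\log2$. With $\psi\equiv1$, A1 covers Laplace, Student and spike-and-slab loadings. It also covers Gaussian loadings on any random support, however the memberships of different factors depend on each other. The choice $\psi(R)=R^{-1/2}$ gives rows of any prescribed random length.

We call the scales *exchangeable* if permuting $s_1,\ldots,s_r$ leaves the law of $\xi$ unchanged. All factors then have the same strength. For $S\subsetneq\{1,\ldots,r\}$, let $W_S=\operatorname{span}\{u_i^*:i\in S\}$ and

$$J_S(u)=J(W_S+\mathbb Ru),\qquad \|u\|=1,\quad u\perp W_S .$$

This is the population criterion after the factors in $S$ have been extracted.

**Theorem 4.1.** *Assume A1.*

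*(i) Under A2, every local maximizer of $J_S$ is $\pm u_i^*$ for some $i\notin S$. Hence the population version of Algorithm 1 returns all $r$ factors, up to order and sign, whichever local maximizers it selects.*

*(ii) Under A2 with exchangeable scales, each $\pm u_i^*$ with $i\notin S$ is a global maximizer of $J_S$.*

*(iii) If $s_i=s_j$ almost surely for some $i\ne j$, then rotating $u_i^*$ and $u_j^*$ within their plane leaves the law of the data unchanged.*

For binary and Gaussian outcomes, parts (i) and (iii) are complementary. Within A1, the unit-rank likelihood identifies the factors whenever any method can. Poisson outcomes may be added in any proportion below one without creating spurious maxima.

The next result shows that the variance function decides the direction of the effect.

**Corollary 4.2.** *Assume A1, with all outcomes from one regular family. Let the scales be exchangeable, with $P(s_1\ne s_2)>0$. Consider $J(\mathbb Ru)$ on the unit sphere of the column space of $U^*$.*

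*(i) If $V$ is strictly concave, the local maximizers are exactly the $\pm u_i^*$.*

*(ii) If $V$ is affine, the criterion is constant.*

*(iii) If $V$ is strictly convex, the local minimizers are exactly the $\pm u_i^*$.*

Examples of the three cases are the Bernoulli, Poisson and Skellam families. The last describes differences of counts and has $V(\mu)=(4+\mu^2)^{1/2}$. There the true factors are the worst directions in the factor space.

The offsets of GOFAR(S) can also be used, provided the extracted factors are kept uncorrelated, as the model requires.

**Proposition 4.3.** *Assume A1 and A2. In the population version of step 2 of Algorithm 1, hold the earlier fitted slopes fixed as an offset, and retain the constraint that $u$ is orthogonal to the earlier factors. Then every local maximizer at every step is, up to sign, a true factor that has not yet been extracted.*

For the sample criterion we add one assumption.

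**A3.** The vector $(\beta,\log\phi,a)$ is bounded. The dimensions $p$ and $r$ are fixed, and $n,q\to\infty$ with $q\le n^c$ for some constant $c$.

**Theorem 4.4.** *Assume A1–A3. With probability tending to one, every step of Algorithm 1 has a maximizer. Whichever local maximizers are selected, they can be reordered and their signs changed so that:*

*(i) $\max_j\|\hat u_j-u_j^*\|\to0$ in probability.*

*(ii) If the scales are exchangeable, or if each step selects a global maximizer, then*

$$\max_j\|\hat u_j-u_j^*\|+\Big(\frac1q\sum_{k=1}^q\|\hat a_k-a_k\|^2\Big)^{1/2}=O_p\big(n^{-1/2}+q^{-1/2}\big).$$

## 5. Discussion

Sequential extraction is usually viewed as a computational substitute for joint estimation. With binary or Gaussian outcomes it also identifies a rotation that the joint likelihood leaves undetermined. The parallel procedure GOFAR(P) has no such effect without its penalty. If its population version is started from any decomposition of $C^*$, each unit-rank problem returns the component it was given.

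The argument applies to any smooth nonnegative criterion of the form (1) that is increasing and strictly convex in $T$. This includes the Kaiser-normalized quartimax criterion $T^2/R^2$.

Several questions remain. The predictors here are Gaussian and of fixed dimension, and the sample theory assumes bounded parameters. Growing $p$ would require a penalty on $u$, whose interaction with the implicit criterion we have not studied. Proposition 4.3 is a population result, and we do not know whether its orthogonality constraint can be dropped for binary outcomes.

## Supplementary Material

### S.1 Proof of Theorem 3.1

A Gaussian outcome has variance $\phi+\|a\|^2$. Its residual variance after the best fit in $W$ is $\phi+\|a\|^2-\|P_Wa\|^2$. This proves (i).

For a regular family, let $Z\sim N(0,1)$ and $F(\alpha,\tau)=\mathbb Eb(\alpha+\sqrt\tau Z)$. Write $F_j$ for the $j$th derivative in $\alpha$. Then $\partial_\tau F=F_2/2$, and $F$ is smooth on $\mathbb R\times[0,\infty)$. With $R=\|a\|^2$, Stein's lemma gives the familiar identity (Brillinger, 1983)

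$$m:=\mathbb E(xy)=\kappa a,\qquad \kappa=F_2(\beta,R),$$

and the mean is $\mu=F_1(\beta,R)$. Up to a constant, the expected log-likelihood at intercept $\alpha$ and slope $c$ is $\alpha\mu+c^{\rm T}m-F(\alpha,\|c\|^2)$.

The function $F_1(\cdot,\tau)$ is strictly increasing and has the same range as $b'$. So $F_1(\alpha(\tau),\tau)=\mu$ defines a smooth function $\alpha(\tau)$, with $\alpha(R)=\beta$. Put

$$\Lambda(\tau)=F(\alpha(\tau),\tau)-\mu\alpha(\tau),\qquad K(\tau)=F_2(\alpha(\tau),\tau).$$

Differentiation gives

$$\Lambda'=K/2,\qquad \alpha'=-F_3/(2F_2),\qquad K'=(F_4-F_3^2/F_2)/2 .$$

Let $\tau>0$ and $\Theta=\alpha(\tau)+\sqrt\tau Z$. Stein's lemma gives $\sqrt\tau F_3=\mathbb E\{Zb''(\Theta)\}$ and $\sqrt\tau F_4=\mathbb E\{Zb'''(\Theta)\}$. Also $b'''=V'(b')\,b''$. Therefore

$$K'(\tau)=\frac{K(\tau)}{2\sqrt\tau}\,\widetilde{\operatorname{Cov}}\big\{Z,\;V'(b'(\Theta))\big\},\tag{3}$$

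where the covariance is under the law of $Z$ reweighted by $b''(\Theta)/K(\tau)$. Since $b'(\Theta)$ increases strictly with $Z$, the derivative $K'$ is negative, zero or positive according as $V$ is strictly concave, affine or strictly convex.

Maximizing over the intercept and the direction of $c\in W$ gives

$$\gamma(W)=\sup_{v\ge0}\{v\|P_Wm\|-\Lambda(v^2)\}+\Lambda(0).$$

The function $v\mapsto\Lambda(v^2)$ arises by minimizing $\mathbb Eb(\alpha+vZ)-\alpha\mu$ over $\alpha$. The latter has a positive definite Hessian in $(\alpha,v)$. Hence the second derivative of $\Lambda(v^2)$, which is $K+2\tau K'$ at $\tau=v^2$, is positive. Its first derivative $vK(v^2)$ equals $0$ at $v=0$ and $\|m\|$ at $v=\|a\|$.

Thus, for $t=\|P_Wm\|^2$, the supremum is attained at $v^2=\tau(t)\in[0,R]$, the solution of $\tau K(\tau)^2=t$. Since $dt/d\tau=K(K+2\tau K')>0$, the function $\tau(t)$ is smooth with positive derivative. The gain is $h(t)=\tau K(\tau)-\Lambda(\tau)+\Lambda(0)$, and

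$$h'(t)=\frac1{2K(\tau(t))}.\tag{4}$$

Now take $H(T,R)=h(\kappa^2T)$, noting that $h$ and $\kappa$ depend smoothly on $(\beta,R)$. Equations (3) and (4) prove (ii).

For the Poisson family, $K\equiv\kappa=\mu$. In general $K(0)=V(\mu)$ and $K'(0)=V(\mu)^2V''(\mu)/2$, which gives (2). ∎

### S.2 A Maximum Principle for Gaussian Projections

Let $g\sim N_d(0,\operatorname{diag}(s))$ with $s\ge0$ and $s\neq0$, and let $R=\|g\|^2$. For $w$ in the probability simplex, put

$$T_w=\Big(\sum_i\sqrt{w_i}\,g_i\Big)^2 .$$

By sign symmetry, $((u^{\rm T}g)^2,R)$ has the law of $(T_w,R)$ when $w_i=u_i^2$.

Fix an index set $I$ with $|I|\ge2$, and let $\Delta_I$ be the open face of vectors $w$ with support $I$. On $\Delta_I$ consider the Wright–Fisher operator

$$\mathcal L=\sum_{i<j;\ i,j\in I}w_iw_j(\partial_i-\partial_j)^2 .$$

It is uniformly elliptic on compact subsets of $\Delta_I$. For a $C^2$ function $f$ on $\{0\le T\le R,\ R>0\}$, write $Q_f(w)=\mathbb Ef(T_w,R)$.

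**Lemma S.1.** *For each $w\in\Delta_I$ there is a finite nonnegative measure $\nu_w$ on $[0,\infty)$ with the following property. If $f$ vanishes for $R$ outside a compact subset of $(0,\infty)$, then $Q_f\in C^2(\Delta_I)$ and*

$$\mathcal LQ_f(w)=\int\mathbb E\big\{T_w^2\,f_{TT}(T_w,R+t)\big\}\,\nu_w(dt).\tag{5}$$

*The measure $\nu_w$ is nonzero if and only if $s$ is nonconstant on $I$.*

**Proof.** If $s$ vanishes on $I$, then $T_w=0$ and we take $\nu_w=0$. Otherwise, first let $f=e^{-(\lambda T+zR)/2}$ with $\lambda,z\ge0$. The Gaussian integral and the matrix determinant lemma give

$$Q_f=\Pi^{-1/2}(1+\lambda G)^{-1/2},$$

where

$$\Pi=\prod_{i=1}^d(1+zs_i),\qquad G(z)=\sum_{i\in I}w_i\tilde s_i,\qquad \tilde s_i=\frac{s_i}{1+zs_i}.$$

Since $G$ is linear in $w$,

$$\mathcal LQ_f=\tfrac34\lambda^2\,\Pi^{-1/2}(1+\lambda G)^{-5/2}\sum_{i<j}w_iw_j(\tilde s_i-\tilde s_j)^2 .$$

On the other hand,

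$$\mathbb E(T_w^2f_{TT})=\lambda^2\partial_\lambda^2Q_f=\tfrac34\lambda^2\,\Pi^{-1/2}(1+\lambda G)^{-5/2}G^2 .$$

Because $d\tilde s_i/dz=-\tilde s_i^2$, we have

$$\sum_{i<j}w_iw_j(\tilde s_i-\tilde s_j)^2=\sum_iw_i\tilde s_i^2-G^2=-G'-G^2 .$$

Hence

$$\mathcal LQ_f=D(z)\,\mathbb E(T_w^2f_{TT}),\qquad D=(1/G)'-1 .\tag{6}$$

We next show that $D$ is a Laplace transform. Write $G(z)=\sum_{s_i>0}w_i/(z+1/s_i)$ and $w_+=\sum_{s_i>0}w_i\le1$. The poles of $G$ are negative and simple, with positive residues, and $G'<0$ between them. So $G$ has one zero $-\eta_l<0$ between each pair of consecutive poles. Counting degrees shows that it has no others. Partial fractions give

$$\frac1{G(z)}=\frac z{w_+}+c_0-\sum_l\frac{c_l}{z+\eta_l},\qquad c_l=-\frac1{G'(-\eta_l)}>0 .$$

It follows that $D(z)=\int e^{-zt/2}\nu_w(dt)$, where

$$\nu_w(dt)=\Big(\frac1{w_+}-1\Big)\delta_0(dt)+\frac t4\sum_lc_le^{-\eta_lt/2}\,dt .$$

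The total mass is

$$D(0)=\frac{\sum_{i<j}w_iw_j(s_i-s_j)^2}{(\sum_iw_is_i)^2},$$

which is positive exactly when $s$ is nonconstant on $I$. Since $f(T,R+t)=e^{-zt/2}f(T,R)$, equation (6) is (5) for exponential $f$.

Now let $f$ be as in the lemma, and extend it to a compactly supported $C^2$ function on $[0,\infty)^2$. Then $f=\tilde f(e^{-T},e^{-R})$ with $\tilde f\in C^2([0,1]^2)$. Polynomials are dense in $C^2([0,1]^2)$. So $f$, $f_T$ and $f_{TT}$ are simultaneous uniform limits of finite combinations of the exponentials above and their derivatives.

Locally on $\Delta_I$, the first two derivatives of $T_w$ in $w$ are bounded by a multiple of $R$, and $\mathbb ER^2<\infty$. Thus $Q_f\in C^2(\Delta_I)$, and both sides of (5) pass to the limit. ∎

Let $B\subset\Delta_I$ be a closed ball with center $w^0$. Run the diffusion $w(t)$ with generator $\mathcal L$ from $w^0$ until its exit time $\zeta$ from $B$, and let $\pi$ be the law of $w(\zeta)$. By uniform ellipticity, $0<\mathbb E\zeta<\infty$. Dynkin's formula (Karatzas and Shreve, 1991, Section 5.7) states that

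$$\int Q\,d\pi=Q(w^0)+\mathbb E\int_0^\zeta\mathcal LQ(w(t))\,dt\qquad\text{for }Q\in C^2(\Delta_I).\tag{7}$$

The measure $\pi$ depends on neither $s$ nor $f$. This is what allows arbitrary mixtures.

**Lemma S.2.** *If $f\ge0$ and $f_{TT}\ge0$, then*

$$\int Q_f\,d\pi=Q_f(w^0)+\delta\qquad\text{for some }\delta\ge0 .$$

*If also $f_{TT}>0$ for $T>0$, and $s$ is nonconstant on $I$, then $\delta>0$.*

**Proof.** Take smooth cutoffs $\chi_N(R)\ge0$ with compact support in $(0,\infty)$ and $\chi_N\uparrow1$. Apply (5) and (7) to $\chi_Nf$. Since $(\chi_Nf)_{TT}=\chi_Nf_{TT}$, all three terms of (7) are nonnegative and nondecreasing in $N$. Monotone convergence gives the identity.

Under the extra conditions, $\nu_w\ne0$ and $T_w>0$ almost surely. The right side of (5) then increases to a positive limit at every $w\in B$, so $\delta>0$. ∎

### S.3 Proofs of Theorem 4.1 and Corollary 4.2

By (1),

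$$J_S(u)=\mathbb EH\Big(\sum_{i\in S}a_i^2+(u^{\rm T}a)^2,\ \|a\|^2\Big),$$

where $a_i$ now denotes the $i$th coordinate of the generic loading vector $a$. The integrand is at most $\gamma(\mathbb R^p)$, so $J_S$ is finite and continuous.

Let $u$ be a local maximizer, and let $u'$ be its projection onto $\operatorname{span}(e_1,\ldots,e_r)$. If $0<\|u'\|<1$, rotating $u$ toward $u'/\|u'\|$ multiplies $(u^{\rm T}a)^2$ by a factor greater than one. This quantity is nonzero with positive probability and $H_T>0$, so $J_S$ increases strictly. If $u'=0$, rotating $u$ toward any $e_i$ with $i\le r$ and $i\notin S$ also increases $J_S$ strictly. Hence $u=u'$.

Suppose that the support $I$ of $u$ has at least two elements. By sign symmetry, $J_S$ is a function of $w=(u_i^2)$. Let $w^0\in\Delta_I$ correspond to the maximizer.

Condition on $\xi$ and $(g_i)_{i\in S}$, and put $R_0=\sum_{i\in S}g_i^2$. The remaining coordinates of $g$ are still independent Gaussians. If all their scales vanish, the gain does not depend on $w$. Otherwise its conditional expectation is $Q_f(w)$ for these coordinates, with

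$$f(T,R)=H\big(\omega(R)(R_0+T),\ \omega(R)(R_0+R)\big),\qquad \omega(R)=\rho^2\psi(R_0+R)^2 .\tag{8}$$

By Theorem 3.1, $f\ge0$ and $f_{TT}\ge0$. For Bernoulli and Gaussian outcomes, $f_{TT}>0$ when $T>0$. By A2, the strict case of Lemma S.2 therefore occurs with positive probability. Averaging over the conditioning variables gives

$$J_S(w^0)<\int J_S\,d\pi .$$

This holds for arbitrarily small balls $B$, which contradicts local maximality. So $u=\pm e_i$ for some $i\notin S$, and induction over the steps proves (i).

A global maximizer exists by continuity, and it is some $\pm e_i$ by (i). Exchangeability makes the values $J_S(\pm e_i)$, $i\notin S$, equal. This proves (ii).

For (iii), let $O$ be a rotation of the $(i,j)$ plane of $\mathbb R^r$. If $s_i=s_j$, then $Og$ and $g$ have the same law given $\xi$, and the same norm. Hence $U^*Oa$ and $U^*a$ have the same law given $\xi$. ∎

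Part (i) of Corollary 4.2 follows from the same argument with $S=\emptyset$. For part (iii), apply that argument within the factor space to $H(R,R)-H(T,R)$, which is nonnegative and strictly convex in $T$. In part (ii), $H$ is linear in $T$. Sign symmetry then gives $J(\mathbb Ru)=\sum_iu_i^2J(\mathbb Re_i)$, which is constant by exchangeability. ∎

### S.4 Proof of Proposition 4.3

We use induction on the steps. Suppose that the factors in $S$ have been extracted. Suppose also that, given $\xi$, the accumulated slope $c^0\in W_S$ is a smooth function of $(a_i)_{i\in S}$ and $\|a\|^2$.

For Gaussian and Poisson outcomes, the fitted slope in any subspace is the projection of $a$. Thus $c^0=P_{W_S}a$, and the gain is the same as in S.3.

For a Bernoulli outcome, put $\tau_0=\|c^0\|^2$. Since $u\perp c^0$, the total gain is

$$c^{0\rm T}m+\Lambda(0)+\sup_v\{v\,u^{\rm T}m-\Lambda(\tau_0+v^2)\}.$$

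Write $\tau=\tau_0+v^2$. As $K'\le0$, the second derivative of $\Lambda(\tau_0+v^2)$ satisfies

$$K(\tau)+2v^2K'(\tau)\ge K(\tau)+2\tau K'(\tau)>0 .$$

Its first derivative $vK(\tau)$ tends to $\lim_{\tau\to\infty}\sqrt\tau K(\tau)>\|m\|$ as $v\to\infty$. The maximizer therefore solves $vK(\tau_0+v^2)=u^{\rm T}m$. As in (4), the gain is a smooth function of $t=(u^{\rm T}m)^2$ with derivative $1/\{2K(\tau_0+v^2)\}$. By (3), it is increasing and strictly convex in $t$, with positive second derivative for $t>0$. It takes values in $[0,\log2]$.

After the conditioning in S.3, the quantities $c^0$, $c^{0\rm T}m$, $\mu$ and $\kappa$ are smooth functions of $R$ alone. The gain is thus again a function $f(T,R)$ with the properties used for (8), and every local maximizer is some $\pm e_i$ with $i\notin S$. The new coefficient on $e_i$ solves $vK(\tau_0+v^2)=\kappa a_i$, which preserves the induction hypothesis. ∎

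### S.5 Proof of Theorem 4.4

Put $\epsilon=n^{-1/2}+q^{-1/2}$. We regard $J$ and $\hat J$ as functions on the compact Grassmann manifolds of subspaces of dimension at most $r$. By A3 and Theorem 3.1, the derivatives of $\gamma_k$ of each order are uniformly bounded, so $J$ is smooth.

**Step 1: uniform approximation.** We show that, with probability tending to one, $\hat J$ is smooth, and that

$$\|\hat J-J\|_{C^2}=O_p(\epsilon).\tag{9}$$

Parametrize a discrete outcome by $\vartheta=(\alpha,c)$, and a Gaussian outcome with working variance $\varphi$ by $\vartheta=(\alpha,c,1)/\varphi$. Let $\hat l_k(\vartheta)$ be the average log-likelihood, without terms free of $\vartheta$. Let $l_k$ be its expectation given the outcome parameters.

Both functions are concave, $l_k$ has a negative definite Hessian, and the constraint $c\in W$ is linear in $\vartheta$. The constrained maximizer $\vartheta_k(W)$ of $l_k$ exists by S.1. By the implicit function theorem it is smooth in $W$ and in the outcome parameters. Under A3 it therefore stays a fixed distance inside a compact box $\mathcal K$ in the parameter space.

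Let $E_k=\|\hat l_k-l_k\|_{C^2(\mathcal K)}$. For $M>p+2$, Sobolev's inequality bounds $E_k^M$ by a constant times the sum of the integrals over $\mathcal K$ of the $M$th powers of the derivatives of $\hat l_k-l_k$ up to order three. Each such derivative is an average of $n$ conditionally i.i.d. centered variables with uniformly bounded moments of every order. The Marcinkiewicz–Zygmund inequality gives

$$\mathbb EE_k^M\le C_Mn^{-M/2}.$$

Taking $M>2c$ shows that $\max_kE_k\to0$ in probability. Also $q^{-1}\sum_kE_k^2=O_p(n^{-1})$.

When $\max_kE_k$ is small, strong concavity of $l_k$ on $\mathcal K$ gives a constrained stationary point of $\hat l_k$ within $CE_k$ of $\vartheta_k(W)$, for every $k$ and $W$. By concavity it is the global constrained maximizer, and it is smooth in $W$.

In a local chart, write the constrained problem as $\max_\eta L(\eta,W)$. The gradient of its value is $L_W$, and the Hessian is $L_{WW}-L_{W\eta}L_{\eta\eta}^{-1}L_{\eta W}$, both evaluated at the maximizer. Comparing these expressions for $\hat l_k$ and $l_k$ gives $\|\hat\gamma_k-\gamma_k\|_{C^2}\le CE_k$.

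Finally, the $\gamma_k$ are i.i.d. with bounded derivatives. The same Sobolev argument gives $\|q^{-1}\sum_k\gamma_k-J\|_{C^2}=O_p(q^{-1/2})$. This proves (9).

**Step 2: the population Hessian.** We prove two claims about $J_S$ on its sphere.

(a) Every critical point with a negative semidefinite Hessian is some $\pm e_i$, with $i\le r$ and $i\notin S$.

(b) The Hessian at every global maximizer is negative definite.

Use the notation of S.3. If $0<\|u'\|<1$, the derivative toward $u'/\|u'\|$ is positive. If $u'=0$, the second derivative toward $e_i$ is $2\mathbb E(H_Ta_i^2)>0$.

Now let $u=u'$ have support $I$ with $|I|\ge2$. Insert the cutoff $\chi_N(R)$ in (8). The derivatives of the gain in $u$ are bounded, so $\mathcal LJ_S$ is the limit of $\mathcal L$ applied to the truncated criteria. By (5) and A2, these terms are nondecreasing in $N$ and eventually positive. Hence

$$\mathcal LJ_S>0\quad\text{on }\Delta_I.\tag{10}$$

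The map $u\mapsto w$ is a local diffeomorphism on the unit vectors with support $I$. So (10) excludes a negative semidefinite Hessian at a critical point, which proves (a).

For (b), let $e_i$ be a global maximizer. By sign symmetry, the Hessian is diagonal in the tangent directions $e_l$. For $l>r$ the diagonal entry is $-2\mathbb E(H_Ta_i^2)<0$. For $l\le r$, write

$$J_S(e_i\cos t+e_l\sin t)=Q(\sin^2t).$$

By (10), $Q$ is strictly convex on $[0,1]$. The diagonal entry is therefore

$$2\lim_{w\downarrow0}\frac{Q(w)-Q(0)}w<2\{Q(1)-Q(0)\}\le0 .$$

**Step 3: induction over the steps.** Suppose that $\|P_{\hat W_{j-1}}-P_{W_S}\|=\delta$ for some $S$, with $\delta$ small. Choose an orthogonal matrix $O$ with $OW_S=\hat W_{j-1}$ and $\|O-I\|\le C\delta$. On the unit sphere of $W_S^\perp$, the function

$$u\mapsto\hat J(\hat W_{j-1}+\mathbb ROu)$$

is within $\delta'=C(\|\hat J-J\|_{C^2}+\delta)$ of $J_S$ in the $C^2$ norm.

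At any of its local maximizers, $J_S$ has gradient $O(\delta')$ and Hessian at most $O(\delta')$ times the identity. By compactness and (a), all these maximizers approach $\{\pm e_i:i\le r,\ i\notin S\}$ as $\delta'\to0$. There are finitely many sets $S$, so induction and (9) prove (i).

Under either condition in (ii), the selected point approaches a global maximizer $\pm e_i$ of $J_S$. By (b), $\|u\mp e_i\|\le C\|\nabla J_S(u)\|$ near that point. Hence $\|\hat u_j\mp e_i\|\le C\delta'$, and induction gives the rate $O_p(\epsilon)$ for all $r$ factors.

By Step 1, the final fitted slope of outcome $k$ is within $CE_k$ of the population slope in $\hat W_r$. The latter is uniformly Lipschitz in the subspace and equals $a_k$ at the true factor space. Expressing the fitted slope in the basis $\hat u_1,\ldots,\hat u_r$ gives

$$\|\hat a_k-a_k\|\le C\big(E_k+\max_j\|\hat u_j-u_j^*\|\big).$$

Averaging the squares over $k$ completes the proof. ∎
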